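# Smoothing in the maximum norm for composite minimization with an arbitrary separable term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f(x)+g(x)+h(Mx)$ on a box of half-width $R$, where $f$ is smooth, $g$ is proximable and $h$ is any separable closed convex function. We give a randomized smoothing method that uses $k$ products with $M$ and $M^*$, up to polylogarithmic factors. Apart from the usual accelerated error in $f$ and a prescribed tolerance, its output is at least as good as the worst point of any cube of half-width $R/k$. The function $h$ need not be Lipschitz continuous, smooth or finite, and its constraints are met exactly. The dimensions enter the number of products only through logarithms. Acceleration in the maximum norm, which is impossible for black-box objectives, therefore holds for every separable loss, and it depends only on the behaviour of the objective near one point. The result extends to the $\ell_p$ norms with $2\le p\le\infty$, and for each of them the number of products is optimal up to logarithms.

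## 1 Introduction

Robust regression, classification, total variation imaging and linear programming all apply a convex function of one variable to each entry of a vector $Mx$. On large instances the main cost is the number of products with $M$ and $M^*$. We study this cost for the following problem.

**Problem 1.1.** Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_J$ be a sum of real Hilbert spaces and set $\|x\|_\infty=\max_j\|x_j\|$. Let $M\colon\mathcal H\to\mathbb R^m\colon x\mapsto(\langle a_i,x\rangle)_{i\le m}$. Let $h(z)=\sum_ih_i(z_i)$, where each $h_i\colon\mathbb R\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. Let $f\colon\mathcal H\to\mathbb R$ be convex with $L_f$-Lipschitz gradient. Let $g$ be proper, lower semicontinuous and convex, with $\|x\|_\infty\le R$ and $\|x\|\le R_2$ on $\operatorname{dom}g$. Solve
$$F^\star=\min_{x\in\mathcal H}\big\{F(x)=f(x)+g(x)+h(Mx)\big\}.\tag{1.1}$$

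The choice $J=1$ gives the Hilbertian setting. Our main interest is the choice $\mathcal H_j=\mathbb R$, where the variable ranges over a box.

Nesterov's smoothing [17] solves (1.1) at the rate $D_Y\|M\|R_2/k$ when $f=0$ and $h$ is $D_Y$-Lipschitz. This is optimal in terms of these constants [19]. Tran-Dinh, Fercoq and Cevher [21] turned it into the homotopy method ASGARD. Nguyen, Fercoq and Cevher [18] added the smooth term, reuse of old gradients, restarts of the dual center, and a line search meant to exploit local smoothness of $h$. Their guarantee shows no gain from the last three devices. This leaves open what such devices can achieve, and which property of an instance really governs its cost.

A first limitation of these bounds is that they are Euclidean. On a box in $\mathbb R^d$ one has $R_2=\sqrt d\,R$, and black-box methods offer no remedy. Lipschitz functions on the box need a number of subgradients proportional to $d$ [16]. Functions that are smooth in the maximum norm admit no dimension-free rate better than $1/k$, up to a logarithm [11]. Sherman [20] broke this barrier for $\ell_\infty$ regression, with a regularizer built from the absolute values of the entries of $M$. Coordinatewise step sizes [8] give acceleration on a box when the Hessian has a good diagonal upper bound. Neither result covers a general loss.

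A second limitation is that the constants are global. Xin and Deng [22] obtain faster rates for the losses $|z|^p$ with $1<p<2$, again under global Euclidean assumptions. In the black-box model, local information is not enough: a quadratic upper bound at the minimizer gives only the rate $1/k$ [10, Theorem 2.3].

We remove both limitations. For $r>0$ define
$$F_r(x)=f(x)+g(x)+\sup_{\|u\|_\infty\le r}\frac{h(M(x+u))+h(M(x-u))}{2},\qquad F_r^\star=\inf F_r.\tag{1.2}$$
By convexity, $F_r(x)$ is at most the supremum of $F$ on the cube of half-width $r$ centered at $x$. Theorem 3.5 shows that $\widetilde O(k)$ products and about $n\le k$ gradients of $f$ give, with high probability,
$$F(x^{\rm out})\le F^\star_{R/k}+\frac{20L_fR_2^2}{n^2}+\eta.\tag{1.3}$$
The tolerance $\eta$ enters the cost logarithmically. The method is given no regularity constant of $h$ and no bound on a dual solution. Least squares shows that the radius $R/k$ is optimal up to logarithms, although particular losses can be easier, such as linear inequalities on a Euclidean ball [13].

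Each device of [18] has a role in the proof. The line search chooses a smoothing width for every row and a step size for every block. Restarts move the dual center, which cancels the first-order terms and leaves the second difference in (1.2). Old gradients keep the number of calls to $\nabla f$ at the accelerated level.

Section 2 collects the tools. Section 3 presents the algorithms, the main theorem, its extension to other norms and the lower bound. Section 4 gives examples.

**Notation.** Powers of vectors in $\mathbb R^m$ and inequalities between them are entrywise, and $\mathbf 1=(1,\dots,1)$. A vector $D\in(0,\infty)^J$ acts on $\mathcal H_j$ as multiplication by $D_j$, and $\|x\|_D^2=\sum_jD_j\|x_j\|^2$. Vectors of $\mathbb R^m$ act in the same way on $\mathbb R^m$. We write $\varphi=f+g$, and $h^*$ is the conjugate of $h$. Arithmetic is exact. So are one-dimensional minimizations and root searches, none of which calls $M$ or $f$.

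## 2 Preliminaries

Fix an integer $\Lambda\ge5$ and a number $\delta>0$. We replace the quadratic penalty behind the usual smoothing by a high power, with one variance per row.

**Definition 2.1.** For $s\in\mathbb R^m$ and $v\in(0,\infty)^m$ set
$$P(s,v)=\delta\sum_{i=1}^m\big(s_i^2/v_i\big)^\Lambda .$$
Given a separable, proper, lower semicontinuous convex function $\tilde h$, vectors $\dot y,z\in\mathbb R^m$ and $\alpha>0$, set
$$\begin{aligned}
w(v)&=\operatorname*{argmin}_{w}\big\{\alpha(\tilde h(w)-\langle\dot y,w\rangle)+P(z-\alpha w,v)\big\},&\hat s(v)&=z-\alpha w(v),\\
y(v)&=\dot y+\nabla_sP(\hat s(v),v),&W(v)&=-\nabla_vP(\hat s(v),v).
\end{aligned}\tag{2.1}$$

The minimization splits into $m$ scalar problems, each strictly convex and coercive. Part (ii) below is a descent lemma that holds for steps of any size, provided the step is added to the variance. It is modelled on inequalities for self-normalized sums [5].

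**Lemma 2.2.** *The following hold.*

(i) *$P$ is jointly convex, and nonincreasing in $v$.*

(ii) *For all $s,e\in\mathbb R^m$,*
$$P(s+e,v+9\Lambda^2e^2)\le P(s,v)+\langle\nabla_sP(s,v),e\rangle+4\Lambda\langle-\nabla_vP(s,v),e^2\rangle+2m\delta.$$

(iii) *$y(v)\in\partial\tilde h(w(v))$, and $W_i(v)$ is a nonnegative, continuous, nonincreasing function of $v_i$ alone.*

*Proof.* (i) The function $s^2/v$ is convex and nonnegative, and it is nonincreasing in $v$.

(ii) It suffices to take $m=1$. If $s=0$, the left side is at most $\delta$. Otherwise put $a=s^2/v$ and $t=2\Lambda e/s$. The right side equals $\delta a^\Lambda(1+t+at^2)+2\delta$.

If $|t|\le1$, the left side is at most
$$\delta a^\Lambda\Big(1+\frac t{2\Lambda}\Big)^{2\Lambda}\le\delta a^\Lambda(1+t+t^2).$$
This suffices, because $a^\Lambda t^2\le a^{\Lambda+1}t^2+1$.

If $|t|>1$, then $|s+e|\le3\Lambda|e|$ and the left side is at most $\delta$. This suffices, because $a^\Lambda(1+t+at^2)\ge a^\Lambda-a^{\Lambda-1}/4\ge-1/4$.

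(iii) The inclusion is the optimality condition. By (i), the optimal value of the $i$th scalar problem is a finite convex function of $v_i$. Freezing $w_i$ at its optimal value for a given $v_i$ yields a differentiable majorant that touches it at this $v_i$. Hence the optimal value is differentiable, with derivative $-W_i(v)\le0$. The derivative of a differentiable convex function is continuous and nondecreasing. ∎

**Lemma 2.3.** *Let $Z=(Z_i)_i$ be a centered Gaussian vector with finite-dimensional range in a finite sum of Hilbert spaces. Set $\mu_i=\mathbb E\|Z_i\|^2$ and assume $\mu=\sum_i\mu_i>0$.*

(i) *$\mathbb E\exp(\|Z\|^2/(4\mu))\le\sqrt2$.*

(ii) *With probability at least $3/4$, every family of numbers $e_i\in[0,1]$ with $\sum_ie_i\|Z_i\|^2\ge\|Z\|^2/32$ satisfies $\sum_ie_i\mu_i\ge2^{-30}\mu$.*

*Proof.* The variable $\|Z\|^2/\mu$ is a convex combination of $\chi^2_1$ variables. Jensen's inequality gives (i) and $\mathbb E\|Z\|^4\le3\mu^2$. It also gives $\mathbb E\exp(-100\|Z\|^2/\mu)\le201^{-1/2}$, so $\|Z\|^2<\mu/200$ has probability at most $1/8$.

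Discard the indices with $\mu_i=0$. By the fourth moment bound for each $Z_i$, the event $\sum_i\|Z_i\|^4/\mu_i>24\mu$ has probability at most $1/8$. Outside these two events, the Cauchy–Schwarz inequality gives
$$\Big(\frac\mu{6400}\Big)^2\le\Big(\sum_ie_i\|Z_i\|^2\Big)^2\le24\mu\sum_ie_i\mu_i.$$
Finally, $24\cdot6400^2\le2^{30}$. ∎

The residuals of our method will lie in a multiple of the following set.

**Definition 2.4.** Let $\mathcal B$ be the set of $s\in\mathbb R^m$ for which there are finitely many $u^l\in\mathcal H$ such that
$$s^2\le\sum_l(Mu^l)^2\qquad\text{and}\qquad(\forall j)\quad\sum_l\|u^l_j\|^2\le1.$$

This set is convex and symmetric, and its elements satisfy $|s_i|\le\sqrt J\|a_i\|$. They need not lie in the range of $M$. The next lemma shows that, for a separable function, they do no more harm than true perturbations of $x$.

**Lemma 2.5.** *Assume $\exp(\Lambda)\ge23J$. Then*
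$$(\forall x\in\mathcal H)\Big(\forall s\in\frac r{4\sqrt\Lambda}\mathcal B\Big)\qquad\varphi(x)+\frac{h(Mx+s)+h(Mx-s)}2\le F_r(x).$$

*Proof.* Let $(u^l)$ witness that $4\sqrt\Lambda s/r\in\mathcal B$. Set $u=\frac r{2\sqrt\Lambda}\sum_l\xi_lu^l$, with independent standard Gaussian $\xi_l$. The standard deviation $\sigma_i$ of $\langle a_i,u\rangle$ is at least $2|s_i|$, and $\mathbb E\|u_j\|^2\le r^2/(4\Lambda)$. By Lemma 2.3(i),
$$\mathbb P(\|u\|_\infty>r)\le\sqrt2J\exp(-\Lambda)\le1/16.$$
Let $u'=u$ if $\|u\|_\infty\le r$, and $u'=0$ otherwise. The Cauchy–Schwarz inequality gives
$$\mathbb E|\langle a_i,u'\rangle|\ge\big(\sqrt{2/\pi}-1/4\big)\sigma_i\ge|s_i|.$$

The function $\psi_i(t)=\frac12\big(h_i(\langle a_i,x\rangle+t)+h_i(\langle a_i,x\rangle-t)\big)$ is even and convex, hence nondecreasing in $|t|$. Jensen's inequality gives $\psi_i(s_i)\le\mathbb E\psi_i(\langle a_i,u'\rangle)$. Sum over $i$ and use $\|u'\|_\infty\le r$. ∎

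The last tool is known; see [12].

**Lemma 2.6.** *If $0\preceq X\preceq Y$ have finite rank and $q\ge1$ is an integer, then $\operatorname{tr}X^{q+1}\le\operatorname{tr}(XY^q)$.*

*Proof.* Let $e$ be a unit eigenvector of $X$ with eigenvalue $\lambda$. Then $\langle e,Y^qe\rangle\ge\langle e,Ye\rangle^q\ge\lambda^q$. Multiply by $\lambda$ and sum over an eigenbasis. ∎

## 3 Main results

### 3.1 Presentation of the algorithms

We normalize Problem 1.1 so that
$$\varphi\ge0,\qquad h_i\ge0,\qquad1\le\|a_i\|\le\kappa.\tag{3.1}$$
To arrange this, discard zero rows, rescale the others, move an affine minorant of each $h_i$ into $f$, and add a constant. These operations shift $F$ and $F_r$ by the same constant. Only $\log\kappa$ will matter, so crude estimates of the row norms suffice.

The inputs are integers $1\le n\le k$, a tolerance $\eta>0$, a failure probability $\pi_0\in(0,1)$ and a number
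$$U\ge\max\{F^\star_{R/k},\ 4L_fR_2^2,\ \eta\}.\tag{3.2}$$
From them we define
$$\begin{gathered}
\Lambda=\Big\lceil C_0\log\frac{2\kappa mJkU}{\eta\pi_0}\Big\rceil,\qquad\rho=\frac R{2560k\Lambda},\qquad\nu=\frac\rho{\sqrt m},\qquad\beta=\frac{\rho^2}{4R^2},\\
\delta=4^{1-\Lambda}U,\qquad Q=2^{36}\Lambda^3,\qquad K_0=\Big\lceil\frac R\rho\sqrt{32(160\Lambda Q+9\Lambda^2)}\Big\rceil.
\end{gathered}$$
Since $K_0=O(k\Lambda^3)$, we can fix the absolute constant $C_0$ so that
$$2^{\Lambda/2}\ge100\,\kappa mJ\Lambda QK_0\,U/(\eta\pi_0).\tag{3.3}$$
Every comparison with a power of $2^\Lambda$ below follows from (3.3). We have not tried to optimize the constants.

The algorithms use (2.1) with the slightly tightened function
$$\tilde h(z)=\tfrac12\big(h(z+\nu\mathbf1)+h(z-\nu\mathbf1)\big)\ge h(z).$$
They maintain row variances $v$ and block weights $D$, which change through a single operation. To *charge* a vector $u$ with $\|u\|_\infty\le\rho$ is to replace $(v,D)$ by
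$$v^+=v+(Mu)^2,\qquad D_j^+=D_j\big(1+\|u_j\|^2/\rho^2\big).\tag{3.4}$$
A charge increases $C(D)=\rho^2\sum_jD_j$ by $\|u\|_D^2$.

The line search charges random directions of high curvature until none is left.

---

**Algorithm 1: line search on rows and blocks.** Inputs: $\dot y,z,\alpha,v,D$.

For $l=1,\dots,Q$:

1. Set $A=W(v)^{1/2}MD^{-1/2}$ and draw a standard Gaussian $\xi\in\mathbb R^m$. Compute $\zeta=(A^*A)^\Lambda A^*\xi$ and $\lambda_l=\|A\zeta\|^2/\|\zeta\|^2$, with $\lambda_l=0$ if $\zeta=0$.
2. If $\lambda_l\le5Q$ or $l=Q$, set $v^l=v$ and $\theta_l=1-\sum_{l'<l}\theta_{l'}$, and leave the loop.
3. For a candidate charge $u$, with $(v^+,D^+)$ as in (3.4), write
$$\operatorname{col}(u)=\sum_j\Big(1-\frac{D_j}{D_j^+}\Big)\frac{\|\zeta_j\|^2}{\|\zeta\|^2},\qquad\operatorname{row}(u)=\sum_{i:\,W_i(v)>0}\Big(1-\frac{W_i(v^+)}{W_i(v)}\Big)\frac{(A\zeta)_i^2}{\|A\zeta\|^2}.$$
4. Let $u(t)_j$ be the projection of $tD_j^{-1/2}\zeta_j$ onto the ball of radius $\rho$. Choose $t>0$ with $\operatorname{col}(u(t))=1/32$.
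5. Compute $Mu(t)$ and take the largest $\vartheta\in(0,1]$ with $\operatorname{row}(\vartheta u(t))\le1/32$.
6. Charge $\vartheta u(t)$. Then set $v^l=v$ and $\theta_l=5/\lambda_l$.

Return $w=\sum_l\theta_lw(v^l)$, $y=\sum_l\theta_ly(v^l)$ and the current $(v,D)$.

---

Both searches are well defined. The function $t\mapsto\operatorname{col}(u(t))$ increases continuously from $0$ to $1/2$. By Lemma 2.2(iii), $\vartheta\mapsto\operatorname{row}(\vartheta u(t))$ is continuous and nondecreasing, and it vanishes at $0$. The weights in Step 6 are below $1/Q$, so $(\theta_l)$ is a probability vector.

The second algorithm treats the split constraint $Mx-w=c$. It keeps each gradient of $f$ for $N$ iterations.

---

**Algorithm 2: one run with old gradients.** Inputs: $\dot y,c\in\mathbb R^m$ and $n\le k$.

Set $N=\lceil K_0/n\rceil$, $K=nN$, $\gamma=4L_f/n^2$, $x^0=\bar x^0=0$, $s=0$, $v=\nu^2\mathbf1$ and $D_j=\delta/\rho^2$.

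For $q=1,\dots,n$:

1. Set $\tau_q=2/(q+1)$, $\dot x=x^{(q-1)N}$ and $\hat x^q=(1-\tau_q)\bar x^{q-1}+\tau_q\dot x$. Compute $\nabla f(\hat x^q)$.
2. For $\iota=1,\dots,N$, set $t=(q-1)N+\iota$ and $\alpha_t=2q/(n(n+1)N)$, and do the following.
   - Obtain $w^t,y^t$ and new $(v,D)$ from Algorithm 1, called with $\alpha=\alpha_t$ and $z=s+\alpha_t(Mx^{t-1}-c)$. Set $D^t=D$.
   - Let $x^t$ be the minimizer of
$$\alpha_t\big(g(x)+\langle\nabla f(\hat x^q)+M^*y^t,x\rangle\big)+\frac\beta2\|x-x^{t-1}\|_{D^t}^2+\frac\gamma{2N}\big(\|x-\dot x\|^2+(\iota-1)\|x-x^{t-1}\|^2\big).$$
   - Add $\alpha_t(Mx^t-w^t-c)$ to $s$, and charge $3\Lambda\alpha_t(x^t-x^{t-1})$.
3. Let $\tilde x^q$ be the mean of these $N$ iterates, and set $\bar x^q=(1-\tau_q)\bar x^{q-1}+\tau_q\tilde x^q$.

Return $(\bar x,\bar w,\bar y)=\sum_t\alpha_t(x^t,w^t,y^t)$ and $s$.

---

Here $K_0\le K\le2K_0$, $\alpha_t\le2/K$ and $\sum_t\alpha_t=1$. Moreover $\bar x=\bar x^n$ and $s=M\bar x-\bar w-c$. The charges are allowed because $12\Lambda R/K\le\rho$.

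The last algorithm restarts at a fixed frequency. Its first half improves the dual center, and its second half cancels the residual.

---

**Algorithm 3: restarted method.** Set $\dot y=0$.

For $l=1-\Lambda,\dots,\Lambda$:

1. Set $n_l=\lceil2^{-|l|/4}n\rceil$. Set $c_l=0$ if $l\le1$, and $c_l=-2s_{l-1}$ otherwise.
2. Obtain $(\bar x_l,\bar w_l,\bar y_l,s_l)$ from Algorithm 2 with inputs $(\dot y,c_l,n_l)$. Set $\dot y=\bar y_l$.

Return $x^{\rm out}=(1-2^{-\Lambda})^{-1}\sum_{l=1}^\Lambda2^{-l}\bar x_l$.

---

**Remark 3.1.** Several ingredients come from earlier work. The update of $D$ follows Ene, Nguyen and Vladu [8]. The two terms in $\gamma$ come from gradient sliding [15]. Measuring each row by its own quadratic variation is in the spirit of adaptive online learning [4, 9]. Algorithm 1 borrows the randomized power method [14] and the spectral filters of robust statistics [7, 12]. Its particular features are that it acts on both sides of $M$, pays for each charge by inequality (3.5) below, and returns a mixture of all the states that it visits.

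### 3.2 Control of the parameters

Consider a call to Algorithm 1 that starts from $(v^{\rm in},D^{\rm in})$ and ends with weights $D^{\rm out}$. We call it *successful* if
$$\sum_l\theta_l\langle W(v^l),v^l-v^{\rm in}\rangle\ge C(D^{\rm out})-C(D^{\rm in})\tag{3.5}$$
and
$$(\forall u\in\mathcal H)\qquad\sum_l\theta_l\langle W(v^l),(Mu)^2\rangle\le40Q\|u\|^2_{D^{\rm out}}.\tag{3.6}$$

**Lemma 3.2.** *If $\|A\|^2\le2^{3\Lambda^2}$ in the first round, then the call is successful with probability at least $1-2Q\sqrt m\,2^{-\Lambda}$.*

*Proof.* Write $A_l$ for the operator $A$ of round $l$.

*The estimate of the norm.* Suppose $A_l\ne0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $A_lA_l^*$, and expand $\xi$ in a corresponding eigenbasis. Then $\lambda_l$ is the mean of the $\sigma_i$ with weights $\sigma_i^{2\Lambda+1}\xi_i^2$. If $\xi_1^2>4^{-\Lambda}\sum_{i\ge2}\xi_i^2$, the eigenvalues below $\sigma_1/2$ carry at most half of the weight. Hence
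$$\lambda_l\ge\|A_l\|^2/4.\tag{3.7}$$
The density of $|\xi_1|$ is at most $1$, so (3.7) fails with probability at most $\sqrt m\,2^{-\Lambda}$ in each round.

*The number of rounds.* A round that makes a charge replaces $A$ by $SAT$, where
$$S_i^2=W_i(v^+)/W_i(v)\le1,\qquad T_j^2=D_j/D_j^+\le1.$$
We put $S_i=1$ when $W_i(v)=0$. No singular value increases, so neither factor of
$$\Psi=\operatorname{tr}(AA^*)^{2\Lambda+1}\cdot\operatorname{tr}(AA^*)^{2\Lambda+2}$$
increases.

Condition on the past. The vectors $\zeta$ and $A\zeta$ are Gaussian, with covariances $(A^*A)^{2\Lambda+1}$ and $(AA^*)^{2\Lambda+2}$. Put $\mu_j=\mathbb E\|\zeta_j\|^2$ and $\mu_i'=\mathbb E(A\zeta)_i^2$, so that $\Psi=\sum_j\mu_j\cdot\sum_i\mu_i'$. Lemma 2.6 gives
$$\operatorname{tr}(AT^2A^*)^{2\Lambda+1}\le\sum_jT_j^2\mu_j,\qquad\operatorname{tr}(A^*S^2A)^{2\Lambda+2}\le\sum_iS_i^2\mu_i'.$$
These two traces bound the two factors of the new $\Psi$.

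The chosen charge has $\operatorname{col}=1/32$ if $\vartheta=1$, and $\operatorname{row}=1/32$ otherwise. With probability at least $1/2$, the event of Lemma 2.3(ii) holds for both $\zeta$ and $A\zeta$. On this event, either the loop ends or $\Psi$ is multiplied by at most $1-2^{-30}$. Set $\Psi=0$ once the loop has ended. The value at the start of round $Q$ then satisfies
$$\mathbb E\Psi\le(1-2^{-31})^{Q-1}\,m^2\,2^{3\Lambda^2(4\Lambda+3)}\le2^{-\Lambda}.$$
Reaching round $Q$ with $\lambda_Q>5Q$ forces $\Psi\ge1$, so it has probability at most $2^{-\Lambda}$.

With the stated probability, therefore, (3.7) holds in all rounds and the last round has $\lambda_l\le5Q$. Assume this from now on.

*Proof of (3.6).* The vector $W$ only decreases and $D$ only increases. Thus
$$\langle W(v^l),(Mu)^2\rangle\le\|A_l\|^2\|u\|^2_{D^{\rm out}}\le4\lambda_l\|u\|^2_{D^{\rm out}}.$$
The product $4\lambda_l\theta_l$ is at most $20Q$ in the last round and equals $20$ in the others.

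*Proof of (3.5).* Write the charge of round $l$ as $u=\vartheta tD^{-1/2}\zeta'$. The vector $\zeta'$ is obtained from $\zeta$ by shortening the blocks on which the projection acts. These blocks have coefficient $1/2$ in $\operatorname{col}(u(t))$, so $\|\zeta-\zeta'\|\le\|\zeta\|/4$. The bound $\operatorname{row}(u)\le1/32$ and (3.7) give
$$\|SA\zeta'\|\ge\sqrt{31/32}\,\|A\zeta\|-\tfrac14\|A\|\|\zeta\|\ge\big(\sqrt{31/32}-\tfrac12\big)\sqrt{\lambda_l}\,\|\zeta\|\ge\sqrt{\lambda_l/5}\,\|\zeta'\|.$$
Multiplying by $\vartheta t$ and squaring yields $\theta_l\langle W(v^l),(Mu)^2\rangle\ge\|u\|_D^2$. The right side is the increase of $C(D)$ in this round, and $(Mu)^2\le v^l-v^{\rm in}$. Sum over the rounds. ∎

The next lemma verifies the hypothesis of Lemma 3.2 and locates the residual.

**Lemma 3.3.** *Consider a run of Algorithm 2.*

(i) *Suppose that $c\in R\mathcal B$ and that some $x^\circ\in\operatorname{dom}g$ satisfies $\tilde h(Mx^\circ)+\tilde h^*(\dot y)-\langle\dot y,Mx^\circ\rangle\le4U$. Then every call to Algorithm 1 starts with $\|A\|^2\le2^{3\Lambda^2}$.*

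(ii) *At the end of the run, set $X=P(s,v)+C(D)/2$ and $\chi=\max\{1,X/(4U)\}$. Then $s\in4\rho\sqrt\Lambda\,\chi\,\mathcal B$.*

*Proof.* (i) Let $V_t$ be the value of $\max_i|s_i|/\sqrt{v_i}$ after iteration $t$, so that $V_0=0$. Put $b=\kappa\sqrt{Jm}\,K$. We always have
$$|\langle a_i,x^{t-1}-x^\circ\rangle-c_i|\le3\kappa\sqrt JR\le b\nu\le b\sqrt{v_i}.$$

Take any $v$ visited by the line search of iteration $t$. In the $i$th scalar problem of (2.1), compare $w_i(v)$ with $\langle a_i,x^\circ\rangle$. The Fenchel–Young gap in the hypothesis is a sum of nonnegative terms, each at most $4U=4^\Lambda\delta$. Hence
$$\big(\hat s_i(v)^2/v_i\big)^\Lambda\le4^\Lambda+(V_{t-1}+\alpha_tb)^{2\Lambda},$$
and so $|\hat s_i(v)|/\sqrt{v_i}\le2+V_{t-1}+\alpha_tb$.

The new residual is $\sum_l\theta_l\hat s(v^l)+e$, with $e=\alpha_tM(x^t-x^{t-1})$. The new variance is at least $v^l+e^2$ for each $l$. Thus $V_t\le V_{t-1}+3+\alpha_tb$, and all the ratios above are at most $3K+b\le2^\Lambda$. It follows that $W_i(v)\le\Lambda\delta2^{2\Lambda^2}/\nu^2$. Since $D_j\ge\delta/\rho^2$,
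$$\|A\|^2\le\Lambda m^2\kappa^2\,2^{2\Lambda^2}\le2^{3\Lambda^2}.$$

(ii) The $m$ vectors $\nu a_i/\|a_i\|$ account for the initial variance, and their squared norms sum to $\rho^2$. In particular,
$$\nu\mathbf1\in\rho\mathcal B.\tag{3.8}$$
Since $1+t\ge2^t$ on $[0,1]$, the charges $u$ of the run satisfy
$$(\forall j)\qquad\sum_u\|u_j\|^2\le\rho^2\log_2\frac{C(D)}\delta\le\rho^2(1+2\Lambda+\log_2\chi).$$
As $2+2\Lambda+\log_2\chi\le4\Lambda\chi$, we obtain $\sqrt v\in2\rho\sqrt{\Lambda\chi}\,\mathcal B$. Finally, $P(s,v)\le4^\Lambda\delta\chi$ gives $|s_i|\le2\sqrt{\chi v_i}$. ∎

### 3.3 Speed of convergence

We first bound a smoothed gap for one run. The restarts will then turn this bound into (1.3).

**Proposition 3.4.** *Suppose that all line searches in a run of Algorithm 2 are successful, and let $X$ be as in Lemma 3.3(ii). Then, for every $x\in\operatorname{dom}g$,*
$$\varphi(\bar x)+\tilde h(\bar w)+\langle\dot y,s\rangle+X\le\varphi(x)+\langle\bar y,Mx-c\rangle-\tilde h^*(\bar y)+\frac{2L_fR_2^2}{n^2}+\frac\eta{10}.$$

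*Proof.* *The dual steps.* Fix $t$. Let $(s,v)$ and $(s^+,v^+)$ be the residual and variance before and after iteration $t$. Put $u=x^t-x^{t-1}$ and $e=\alpha_tMu$. Let $w_l,y_l,W_l,\hat s_l$ be the vectors (2.1) at $v^l$.

We have $v^+\ge v^l+9\Lambda^2e^2$. Apply Lemma 2.2(ii), and then the gradient inequality for $P$ at $(\hat s_l,v^l)$. This gives
$$P(\hat s_l+e,v^+)\le P(s,v)+\langle y_l-\dot y,\hat s_l+e-s\rangle-\langle W_l,v^l-v\rangle+4\Lambda\langle W_l,e^2\rangle+2m\delta.$$
Now $\hat s_l+e-s=\alpha_t(Mx^t-w_l-c)$ and $y_l\in\partial\tilde h(w_l)$. Therefore
$$\langle y_l,\hat s_l+e-s\rangle=\alpha_t\big(\langle y_l,Mx^t-c\rangle-\tilde h(w_l)-\tilde h^*(y_l)\big).$$

Average with the weights $\theta_l$, noting that $s^+=\sum_l\theta_l(\hat s_l+e)$. Use the convexity of $P$, $\tilde h$ and $\tilde h^*$, together with (3.5) and (3.6). The last charge of the iteration raises $C(D)$ by $9\Lambda^2\alpha_t^2\|u\|_{D^t}^2$. If $\Pi_t$ denotes the value of $P(s,v)+\langle\dot y,s\rangle+C(D)$ after iteration $t$, we obtain
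$$\alpha_t\tilde h(w^t)+\Pi_t-\Pi_{t-1}\le\alpha_t\big(\langle y^t,Mx^t-c\rangle-\tilde h^*(y^t)\big)+(160\Lambda Q+9\Lambda^2)\alpha_t^2\|u\|^2_{D^t}+2m\delta.$$
By the choice of $K_0$, the coefficient of $\|u\|^2_{D^t}$ is at most $\beta/2$. Set
$$Y=\sum_t\Big(\alpha_t\langle y^t,Mx^t\rangle+\frac\beta2\|x^t-x^{t-1}\|^2_{D^t}\Big).$$
We have $\Pi_0=J\delta$ and $(2Km+J)\delta\le\eta/10$. Summing over $t$ gives
$$\tilde h(\bar w)+\Pi_K\le Y-\langle\bar y,c\rangle-\tilde h^*(\bar y)+\eta/10.\tag{3.9}$$

*The primal steps.* Let $\ell_q\le f$ be the linearization of $f$ at $\hat x^q$. For $t$ in epoch $q$, put $G_t=\ell_q+g+\langle y^t,M\cdot\rangle$. The optimality of $x^t$ gives
$$\begin{aligned}
&\alpha_t\big(G_t(x^t)-G_t(x)\big)+\frac\beta2\|x^t-x^{t-1}\|_{D^t}^2+\frac\gamma{2N}\|x^t-\dot x\|^2\\
&\qquad\le\frac\beta2\big(\|x-x^{t-1}\|^2_{D^t}-\|x-x^t\|_{D^t}^2\big)\\
&\qquad\quad+\frac\gamma{2N}\big(\|x-\dot x\|^2+(\iota-1)\|x-x^{t-1}\|^2-\iota\|x-x^t\|^2\big).
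\end{aligned}\tag{3.10}$$
The weights $D^t$ are nondecreasing and $\|x-x^t\|_\infty\le2R$. So the first term on the right sums over $t$ to at most $2\beta R^2\sum_jD_j^K\le C(D)/2$, where $D$ is the final weight vector. The second term sums over epoch $q$ to $\frac\gamma2(\|x-x^{(q-1)N}\|^2-\|x-x^{qN}\|^2)$. Its total is at most $\gamma R_2^2/2$.

Put $B_q=q(q+1)/(n(n+1))$. Then $B_q(1-\tau_q)=B_{q-1}$, $B_q\tau_q=N\alpha_t$ and $L_fB_q\tau_q^2\le\gamma$. Moreover $\bar x^q-\hat x^q=\tau_q(\tilde x^q-\dot x)$. The smoothness of $f$ gives
$$B_qf(\bar x^q)\le B_{q-1}f(\bar x^{q-1})+\sum_{t\text{ in epoch }q}\Big(\alpha_t\ell_q(x^t)+\frac\gamma{2N}\|x^t-\dot x\|^2\Big).$$
Sum this over $q$, add the sum of (3.10), and use the convexity of $g$. We get
$$\varphi(\bar x)+Y\le\varphi(x)+\langle\bar y,Mx\rangle+\frac{C(D)}2+\frac{2L_fR_2^2}{n^2}.$$
Adding (3.9) completes the proof. ∎

**Theorem 3.5.** *Consider Problem 1.1 under (3.1) and (3.2). With probability at least $1-\pi_0$, the output of Algorithm 3 satisfies*
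$$F(x^{\rm out})\le F^\star_{R/k}+\frac{20L_fR_2^2}{n^2}+\eta.$$
*The algorithm uses $O(k\Lambda^8)$ products with $M$ and $M^*$, $O(k\Lambda^4)$ proximal steps of $g$ in block-diagonal metrics, and at most $12n+2\Lambda$ gradients of $f$.*

*Proof.* There are $2\Lambda$ runs of at most $2K_0$ iterations each. An iteration uses one proximal step and $O(Q\Lambda)$ products. Also $\sum_ln_l\le12n+2\Lambda$. This proves the operation counts.

*Step 1: a comparison point.* The functions $F$ and $F_{R/k}$ are proper, convex and lower semicontinuous, with bounded domains. Let $x^\star$ and $x'$ be their minimizers. Since $F_{R/k}(x')$ is finite and no row vanishes, $Mx'$ is interior to $\operatorname{dom}h$. Fenchel–Rockafellar duality [1, Chapter 15] then provides $y^\star$ with
$$(\forall x\in\mathcal H)\qquad\psi(x):=\varphi(x)+\langle y^\star,Mx\rangle-h^*(y^\star)-F^\star\ge0.$$
The function $\phi(w)=h(w)+h^*(y^\star)-\langle y^\star,w\rangle$ is a sum of nonnegative convex functions of the $w_i$. We have $F(x)-F^\star=\psi(x)+\phi(Mx)$. Define the nonnegative convex function
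$$\begin{aligned}\mathcal E(x,w)&=\varphi(x)+\tilde h(w)+\langle y^\star,Mx-w\rangle-F^\star\\&=\psi(x)+\tfrac12\big(\phi(w+\nu\mathbf1)+\phi(w-\nu\mathbf1)\big).\end{aligned}\tag{3.11}$$

Set
$$x^\circ=x^\star+\frac{x'-x^\star}{10},\qquad\varepsilon=\frac{F^\star_{R/k}-F^\star}{10},\qquad r=\frac R{10k},\qquad\sigma=\frac r{8\sqrt\Lambda}=32\rho\sqrt\Lambda.$$
By convexity, $F_r(x^\circ)\le F^\star+\varepsilon$. If $s\in\sigma\mathcal B$, then $s\pm\nu\mathbf1\in2\sigma\mathcal B$ by (3.8). Applying Lemma 2.5 to these two vectors and averaging gives
$$(\forall s\in\sigma\mathcal B)\qquad\varphi(x^\circ)+\tfrac12\big(\tilde h(Mx^\circ+s)+\tilde h(Mx^\circ-s)\big)\le F^\star+\varepsilon.\tag{3.12}$$
In particular, $\tilde h$ is proper.

We measure a dual point by
$$\Gamma(y)=F^\star+\varepsilon-\varphi(x^\circ)-\langle y,Mx^\circ\rangle+\tilde h^*(y).$$
By (3.12) with $s=0$, $\Gamma(y)$ dominates the nonnegative gap in Lemma 3.3(i). Since $\tilde h^*\le h^*$, we have $\Gamma(y^\star)\le\varepsilon$. By (3.1) and (3.2), $\Gamma(0)\le U$.

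The Fenchel–Young inequality reads
$$\varphi(x^\circ)+\tilde h(Mx^\circ+s)\ge F^\star+\varepsilon-\Gamma(y)+\langle y,s\rangle.$$
Apply it to $(y^\star,s)$ and to $(y,-s)$, add the results, and use (3.12). This gives
$$(\forall y\in\mathbb R^m)(\forall s\in\sigma\mathcal B)\qquad\langle y^\star-y,s\rangle\le\Gamma(y)+\varepsilon.\tag{3.13}$$

*Step 2: one restart.* Call a run *admissible* if $\Gamma(\dot y)\le3U$ and $c\in\frac\sigma4\mathcal B$. Suppose that run $l$ is admissible and that its line searches are successful. Put
$$E_l=\varepsilon+\frac{2L_fR_2^2}{n_l^2}+\frac\eta{10}\le U.$$
Since $M\bar x-\bar w=c+s$, Proposition 3.4 with $x=x^\circ$ reads
$$\mathcal E(\bar x,\bar w)+\Gamma(\bar y)+X\le E_l+\langle y^\star-\bar y,c\rangle+\langle y^\star-\dot y,s\rangle.$$
In particular, $\Gamma(\bar y)$ is finite. Lemma 3.3(ii) gives $s\in\frac\chi8\sigma\mathcal B$, so (3.13) yields
$$\mathcal E(\bar x,\bar w)+\tfrac34\Gamma(\bar y)+X\le E_l+\frac\varepsilon4+\frac\chi8\big(\Gamma(\dot y)+\varepsilon\big).$$
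Hence $X\le\frac54U+\frac12\chi U<4\chi U$, which forces $\chi=1$. Therefore
$$s\in\frac\sigma8\mathcal B,\qquad\mathcal E(\bar x,\bar w)+\tfrac34\Gamma(\bar y)\le\tfrac{11}8E_l+\tfrac18\Gamma(\dot y).\tag{3.14}$$
Thus $\Gamma(\bar y)\le3U$ and $-2s\in\frac\sigma4\mathcal B$, so the next run is admissible.

The first run is admissible. As long as no line search has failed, Lemmas 3.3(i) and 3.2 therefore apply to the next one. There are at most $4\Lambda K_0$ line searches. By (3.3), all of them succeed with probability at least $1-\pi_0$. We work on this event.

*Step 3: all restarts.* Put $E=E_0$, so that $E_l\le2^{|l|/4\cdot2}E=2^{|l|/2}E$. The initial center satisfies $\Gamma(0)\le U\le3\cdot2^{\Lambda/2}E$. If run $l$ starts with $\Gamma(\dot y)\le3\cdot2^{|l-1|/2}E$, then (3.14) gives
$$\mathcal E(\bar x_l,\bar w_l)+\tfrac34\Gamma(\bar y_l)\le\frac{11+3\sqrt2}8\,2^{|l|/2}E\le2\cdot2^{|l|/2}E.$$
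In particular $\Gamma(\bar y_l)\le3\cdot2^{|l|/2}E$, so by induction the displayed bound holds for every $l$.

Let $w^{\rm out}$ be the average of the $\bar w_l$ with the weights that define $x^{\rm out}$. By convexity,
$$\mathcal E(x^{\rm out},w^{\rm out})\le\frac{2E}{1-2^{-\Lambda}}\sum_{l\ge1}2^{-l/2}\le5E.$$

*Step 4: removing the residual.* The choice of the shifts makes the residuals telescope:
$$Mx^{\rm out}-w^{\rm out}=\frac1{1-2^{-\Lambda}}\sum_{l=1}^\Lambda2^{-l}(c_l+s_l)=\frac{s_\Lambda}{2^\Lambda-1}.$$
The entries of $s_\Lambda$ are at most $\kappa\sqrt J\sigma/8=4\kappa\sqrt{Jm\Lambda}\,\nu$ in absolute value. So each entry of $Mx^{\rm out}$ is within $\nu$ of the corresponding entry of $w^{\rm out}$. Since $\phi$ is a sum of nonnegative convex functions of one variable,
$$\phi(Mx^{\rm out})\le\phi(w^{\rm out}+\nu\mathbf1)+\phi(w^{\rm out}-\nu\mathbf1).$$
With (3.11), we obtain $F(x^{\rm out})-F^\star\le2\mathcal E(x^{\rm out},w^{\rm out})\le10E$. This is the claim. ∎

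### 3.4 Other norms

Products of balls suffice to treat a much larger family. Let $\mathcal N$ be a norm on $\mathbb R^d$ that is invariant under permutations and sign changes, and set
$$\|x\|_X=\mathcal N(x_1^2,\dots,x_d^2)^{1/2}.$$
These are the symmetric 2-convex norms. They include $\ell_p$ for $2\le p\le\infty$. The reduction below uses level sets and hashing, as streaming algorithms for symmetric norms do [3].

**Proposition 3.6.** *Let $\mathcal H=\mathbb R^d$ and $f=0$. Replace $\|\cdot\|_\infty$ by $\|\cdot\|_X$ in Problem 1.1 and in (1.2), and assume (3.1) and (3.2). Then a point with $F(x^{\rm out})\le F^\star_{R/k}+\eta$ can be found, with probability at least $1-\pi_0$, using*
$$O\Big(k\log^{10}\frac{2\kappa mdkU}{\eta\pi_0}\Big)$$
*products with $M$ and $M^*$.*

*Proof.* Let $L=\lfloor\log_2d\rfloor$ and $q=\lceil\log_2(8d/\pi_0)\rceil$. For $0\le l\le L$, let $b_l=R/\|\mathbf1_{2^l}\|_X$, where $\mathbf1_s$ has $s$ entries equal to $1$ and the others equal to $0$. Take $L+1$ copies of $\mathbb R^d$. Assign the coordinates of copy $l$ independently and uniformly to $2^l$ groups. The nonempty groups, at most $2d$ in all, are the blocks of a new space. On this space define $T\xi=\sum_lb_l\xi^l$.

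Let $x'$ minimize $F_{R/k}$, and rank its entries by decreasing absolute value. Let $b_l\xi'^l$ retain the entries with rank in $[2^l,2^{l+1})$. These entries are at most $b_l$ in absolute value, and $T\xi'=x'$. A given group of copy $l$ receives $q$ or more of them with probability at most $1/q!$. Hence $\|\xi'\|_\infty\le\sqrt q$, except with probability $2d/q!\le\pi_0/2$.

Now let $\|\xi\|_\infty\le1$. The $t$ largest entries of $(\xi^l)^2$ sum to at most $\min\{t,2^l\}$, so $(\xi^l)^2$ is weakly majorized by $\mathbf1_{2^l}$. Symmetric norms are monotone under weak majorization [2, Chapter IV]. Thus $\|b_l\xi^l\|_X\le R$, and by homogeneity
$$\|T\xi\|_X\le(L+1)R\|\xi\|_\infty\quad\text{for all }\xi.\tag{3.15}$$

Apply Theorem 3.5 to $F\circ T$ restricted to $\|\xi\|_\infty\le\sqrt q$, with $k'=\lceil(L+1)\sqrt q\,k\rceil$ and failure probability $\pi_0/2$. Composition with $T$ multiplies all row norms by the same factor, so a rescaling restores (3.1). By (3.15), the function (1.2) of the new problem, at the point $\xi'$ and radius $\sqrt q/k'$, is at most $F_{R/k}(x')$. The image of the output under $T$ has the required property. ∎

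The proximal steps are now taken for $g\circ T$ on a product of balls. They may cost more than those of $g$, but they do not involve $M$.

### 3.5 Optimality

We use a theorem of Dereziński, Epperly and Meyer [6, Theorem 2.8], whose hard instances are symmetric $d\times d$ matrices $A$ with singular values in $[1,\kappa]$. Let $d$ be at least a large constant times $\kappa^{13}$. Suppose that a randomized method returns $x$ with $\|Ax-b\|\le\|b\|/2$, with probability at least $1-1/(10\log d)$, for all such $A$ and all $b$. Then it needs $\Omega(\kappa)$ products.

**Proposition 3.7.** *Let $2\le p\le\infty$, let $k$ be large, and let $m=d=k^{14}$. Consider least squares problems on $\ell_p$ balls, with row norms in $[1,k]$ and $F^\star_{R/k}\le1$. Any randomized method that guarantees $F(x^{\rm out})\le F^\star_{R/k}+1/8$ with probability $1-1/k$ on these problems needs $\Omega(k/\sqrt{\log k})$ products.*

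*Proof.* Take $A$ as above with $\kappa=k/(6\sqrt{\log d})$, and let $\|b\|=1$. Draw a uniformly distributed orthogonal matrix $O$. Set $M=AO$ and $h(z)=\|z-b\|^2$.

The vector $x^\star=M^{-1}b$ is uniform on a sphere of radius at most $1$. With probability at least $1-2/d$, all its entries are at most $2\sqrt{(\log d)/d}$ in absolute value. It then lies in the $\ell_p$ ball of radius $R=2d^{1/p-1/2}\sqrt{\log d}$.

If $\|u\|_p\le R/k$, then $\|u\|\le2\sqrt{\log d}/k$. Hence $F_{R/k}(x^\star)\le4\kappa^2(\log d)/k^2=1/9$. The method therefore returns a point with $\|AOx^{\rm out}-b\|^2\le1/4$, with probability at least $1-1/k-2/d$. The cited theorem applies. ∎

## 4 Examples

In this section $\mathcal H=\mathbb R^d$ and the blocks are the coordinates. We write $H=h\circ M$ and $r=R/k$, and we omit the last two terms of (1.3). Each bound costs $\widetilde O(k)$ products.

### 4.1 Absolute deviations and total variation

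Let $h_i(z)=|z-b_i|$. This covers the $\ell_1$ kernel regression of [18] and anisotropic total variation. With the optimal residuals $e_i=\langle a_i,x^\star\rangle-b_i$, the error is at most
$$F_r(x^\star)-F^\star=\sup_{\|u\|_\infty\le r}\sum_i\big(|\langle a_i,u\rangle|-|e_i|\big)_+\le\frac Rk\,\|M_I\|_{\infty\to1}.$$
Here $M_I$ consists of the rows with $|e_i|<r\|a_i\|_1$. Only the kinks that pass near the solution contribute. This is a precise form of the gain from local smoothness sought in [18].

### 4.2 Constraints and $\ell_q$ regression

Let the $h_i$ be indicator functions of intervals. Suppose that the cube of half-width $r$ centered at some $x\in\operatorname{dom}g$ satisfies the constraints. Then $x^{\rm out}$ satisfies them exactly, and $\varphi(x^{\rm out})\le\varphi(x)$.

With the intervals $[b_i-t,b_i+t]$ and a bisection on $t$, we solve $\ell_\infty$ regression on the box to accuracy $O(\|M\|_{\infty\to\infty}R/k)$. This recovers Sherman's rate [20] up to logarithms, without access to the entries of $M$.

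For $h_i(z)=|z-b_i|^q$ with $1\le q<\infty$, the triangle inequality gives in the same way
$$\|Mx^{\rm out}-b\|_q\le\min_{\|x\|_\infty\le R}\|Mx-b\|_q+\frac Rk\,\|M\|_{\infty\to q}.$$

### 4.3 Smoothness at the solution only

Suppose that $H(x^\star+u)+H(x^\star-u)-2H(x^\star)\le L\|u\|_\infty^2$ whenever $\|u\|_\infty\le r$. Then the error is at most $LR^2/(2k^2)$, although $H$ may be nonsmooth or infinite elsewhere. In the black-box model, the maximum norm and the pointwise hypothesis each rule out this rate [10, 11].

The logistic and exponential losses satisfy $|h_i'''|\le h_i''$. For them the hypothesis holds as soon as $k\ge R\max_i\|a_i\|_1$, with
$$L=3\max_{\|u\|_\infty\le1}\langle u,\nabla^2H(x^\star)u\rangle.$$

Finally, suppose that $\frac\mu2\|x-x^\star\|_\infty^2\le H(x)-H(x^\star)\le\frac L2\|x-x^\star\|_\infty^2$ for all $x$. Minimize $H$ on a cube of half-width $R$ containing $x^\star$, with $k\ge\sqrt{8L/\mu}$ and $\eta=\mu R^2/16$. The output is within $R/2$ of $x^\star$. Each halving of the coordinatewise error thus costs $\widetilde O(\sqrt{L/\mu})$ products.

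## 5 Conclusion

For a separable term $h$, one ratio bounds the number of products needed to reach a sublevel set, up to logarithms: the size of the domain divided by the size of a cube inscribed in that set. The same holds with balls of any symmetric 2-convex norm, and for the $\ell_p$ norms least squares shows that the bound is essentially sharp.

This is a complexity result. Its constants and logarithmic powers are large, and we have not tested the method numerically. We do not know whether randomization is necessary, or whether the bound extends to $\ell_p$ norms with $p<2$ or to spectral functions $h$.

## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2011.

[2] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[3] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer and L. F. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017.

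[4] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[5] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14, 2009.

[6] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[7] Y. Dong, S. B. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

[8] A. Ene, H. L. Nguyen and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.

[9] D. J. Foster, A. Rakhlin and K. Sridharan. ZigZag: a new approach to adaptive online learning. *COLT*, 2017.

[10] B. Goujaud, A. Taylor and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

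[11] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

[12] A. Jambulapati, J. Li and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *NeurIPS*, 2020.

[13] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[14] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13, 1992.

[15] G. Lan. Gradient sliding for composite optimization. *Math. Program.* 159, 2016.

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[17] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[18] Q. V. Nguyen, O. Fercoq and V. Cevher. Smoothing technique for nonsmooth composite minimization with linear operator. arXiv:1706.05837, 2017.

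[19] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

[20] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

[21] Q. Tran-Dinh, O. Fercoq and V. Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. *SIAM J. Optim.* 28, 2018.

[22] B. Xin and Q. Deng. Optimal first-order methods for a class of structured Hölder-smooth problems. arXiv:2610.21595, 2026.
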